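\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\ee}{\mathrm e}
\newcommand{\trans}{^{\top}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\title{Asynchronous Jacobi and randomized Gauss--Seidel methods in shared and distributed memory: The sharp convergence rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous relaxation avoids waiting for communication at the price of using stale data.
Carson and Ma recently bounded this price for symmetric positive definite systems, in a model that covers both shared and distributed memory.
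We determine it to leading order for ill-conditioned systems in the same model.
For a system of order \(n\) with unit diagonal, relaxation factor \(\beta\), and delay bound \(\tau\), the worst-case decay rate of the expected squared error is \((2+o(1))\beta\nu_\star/n\).
Here \(\nu_\star\) is an explicit generalized eigenvalue formed from the matrix, its partition, and the delay.
Under our stability condition, this formula holds in shared memory, for diagonally dominant matrices, and for all matrices with \(2\beta\tau\lambda_{\max}\le n\).
Asymptotically, delays cost nothing in shared memory.
In distributed memory they cost at most a factor \(1+\beta\rho\tau\), where \(\rho\) is the coupling parameter of Carson and Ma, and this factor is sharp.
We also remove the term \(\sqrt{\rho\tau}\) from their stability condition, unless one node owns most of the unknowns, and show that the new condition is optimal to first order in \(\rho\tau\).
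Finally, we give an explicit bound that improves their theorem whenever that theorem applies.
\end{abstract}

\section{Introduction}
Let \(A\in\mathbb R^{n\times n}\) be symmetric positive definite.
The Jacobi and Gauss--Seidel methods solve \(Ax=b\) by correcting one unknown at a time.
Each correction is cheap, so on a parallel machine the time spent waiting for other processors can dominate.
Asynchronous methods, which go back to Chazan and Miranker~\cite{CM1969}, compute each correction from whatever values have arrived.
Whether this pays off depends on how many additional corrections are needed.

Avron, Druinsky, and Gupta~\cite{ADG} proved convergence rates for the asynchronous randomized Gauss--Seidel (RGS) method in shared memory.
Their stability condition is \(\beta(1+2\rho\tau)<2\) when reads are consistent, and their result for inconsistent reads requires \(\beta<1\).
Here \(\beta\) is the relaxation factor, \(\tau\) bounds the delay, and \(\rho\) measures the coupling through stale entries.
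For convex objectives, Liu and Wright~\cite{LW} and Cheung, Cole, and Tao~\cite{CCT} recover the sequential bound up to a constant factor.
The latter work needs weaker independence assumptions and allows delays up to order \(\sqrt n\).
Hannah and Yin~\cite{HY} recover the leading constant as well, for \(\tau=O(n^c)\) with \(c<1/2\) and a step size that corresponds here to \(\beta\approx2/(\lambda_{\min}+\lambda_{\max})\).
Coleman~\cite{Col} extends~\cite{ADG} to residual-weighted sampling.

The closest work is that of Carson and Ma~\cite{CM}, whose model includes inconsistent reads and distributed memory.
They prove linear convergence in expectation if
\begin{equation}\label{eq:CMcond}
\delta_{\rm CM}:=2-\beta-2\beta\omega_\tau>0,\qquad \omega_\tau:=\sqrt{\rho\tau}+\rho\tau .
\end{equation}
Their rate has the synchronous order under an additional restriction on \(\tau^2\).
They give no lower bounds, so it is not clear which of these losses belong to the method and which to the analysis.

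In this paper, we answer this question within their model.
We first weaken~\eqref{eq:CMcond} to
\begin{equation}\label{eq:newcond}
2-\beta-2\beta\rho\tau-\beta^3(\rho\tau)^2>0,
\end{equation}
provided that no node owns more than half of the unknowns, and we remove the restriction on \(\tau^2\).
We then find the leading constant of the rate for ill-conditioned systems.
Finally, we prove lower bounds.
They match this constant matrix by matrix in the three cases named in the abstract, and they match~\eqref{eq:newcond} to first order in \(\rho\tau\).

Section~\ref{sec:sync} recalls the synchronous methods and Section~\ref{sec:model} the asynchronous model.
Section~\ref{sec:conv} states and proves the results.
Section~\ref{sec:disc} interprets them in terms of \(\rho\), \(\tau\), and \(\beta\).

We write \(I_i\) for the \(i\)-th column of the identity matrix, \(\norm{\cdot}\) for the \(2\)-norm, and \(\norm{v}_Q^2=v\trans Qv\) for positive semidefinite \(Q\).
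The symbol \(\preceq\) denotes the semidefinite order.
Subscripts on auxiliary vectors count iterations.
The letter \(C\) denotes absolute constants that may change from line to line.

\section{Jacobi and Gauss--Seidel methods}\label{sec:sync}
Let \(\Lambda=\diag(A)\), \(Ax^\star=b\), and \(0<\beta<2\).
All methods considered here have the form
\begin{equation}\label{eq:iter}
x^{(j+1)}=x^{(j)}+\beta\, d^{(j)}\,\frac{(d^{(j)})\trans(b-A\hat x^{(j)})}{(d^{(j)})\trans\Lambda d^{(j)}},
\qquad d^{(j)}\in\{I_1,\dotsc,I_n\},
\end{equation}
where \(\hat x^{(j)}\) is the vector that is read.
The Jacobi method reads the iterate from the start of the current sweep, and the Gauss--Seidel method reads \(x^{(j)}\).
RGS reads \(x^{(j)}\) and draws \(d^{(j)}\) uniformly at random.
Put
\[
\bar A:=\Lambda^{-1/2}A\Lambda^{-1/2},\quad \lambda:=\lambda_{\min}(\bar A),\quad \mu:=\lambda/n,\quad
\E_j:=\E\norm{x^{(j)}-x^\star}_A^2 .
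\]
The standard bound for RGS is \(\E_j\le(1-\beta(2-\beta)\mu)^j\E_0\); see~\cite{LL,GO}.
One-step bounds of this kind can underestimate the true rate, as is known for the related randomized Kaczmarz method~\cite{AWL}.
We therefore compare with the true rate of RGS, which is the case \(\tau=1\) of Corollary~\ref{cor:exact}.

\section{The unified model for asynchronous methods}\label{sec:model}
We recall the model of~\cite{CM}.
A \emph{schedule} is a sequence of sets \(M_j\), listing the earlier updates that have not been communicated when update \(j\) is computed.
These sets are denoted by \(\tilde\Phi^-(j)\) in~\cite{CM}.
In shared memory, \(\hat x^{(j)}\) lacks all updates in \(M_j\).
In distributed memory, the unknowns are partitioned among the nodes, and \(\hat x^{(j)}\) lacks those updates in \(M_j\) that were made by other nodes.

\begin{assumption}\label{as:1}
The directions \(d^{(j)}\) are independent and uniformly distributed, and their sequence is independent of the schedule.
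\end{assumption}

\begin{assumption}\label{as:2}
For an integer \(\tau\ge1\) and \(m:=\tau-1\), we have \(M_j\subseteq\{\max\{0,j-m\},\dotsc,j-1\}\) for all \(j\).
\end{assumption}

The schedule with equality for all \(j\) is called the \emph{constant-delay schedule}.
Let \(B=\bar A\) in shared memory, and let \(B\) be the block off-diagonal part of \(\bar A\) in distributed memory.
In both cases \(D:=\bar A-B\succeq0\).
With \(e_j:=\Lambda^{1/2}(x^\star-x^{(j)})\), iteration~\eqref{eq:iter} becomes
\begin{equation}\label{eq:model}
e_{j+1}=e_j-u_j,\quad u_j=\beta d^{(j)}(d^{(j)})\trans g_j,\quad
g_j=\bar Ae_j+Bz_j,\quad z_j=\sum_{k\in M_j}u_k,
\end{equation}
and \(\E_j=\E\norm{e_j}_{\bar A}^2\).
The coupling parameter of~\cite{CM} is \(\rho:=\max_i\norm{BI_i}_1/n\).

\section{Convergence analysis}\label{sec:conv}
The analysis of~\cite{CM} loses accuracy in two places.
First, it bounds the correlation between the residual and the noise in the missing updates by a product of norms, which produces \(\sqrt{\rho\tau}\).
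This correlation is much smaller, because a node that misses an update can feel it only through other updates.
Second, a one-step estimate in the \(A\)-norm treats the noise as if it decayed as slowly as the lowest eigenmode.
We show that, under every schedule, most of its energy is dissipated much sooner.

To state the result, let \(h:=\beta/n\) and
\[
R:=\max\Bigl\{\norm B,\ \max_i\norm{BI_i}^2,\ \max_i\norm{BI_i}_D\Bigr\},\qquad
q:=hR\tau,\qquad \hat q:=q+\sqrt{\beta q}.
\]
The entries of the symmetric matrices \(B\) and \(D\) have modulus at most one.
Hence \(R\le n\rho\), \(q\le\beta\rho\tau\), and \(\hat q\le\beta\omega_\tau\).
In shared memory, \(R=\lambda_{\max}(\bar A)\).
Define the stability margin
\begin{equation}\label{eq:delta}
\delta:=\begin{cases}
2-\beta-2q-\beta q^2,&\text{if }\beta\norm D\le n,\\
2-\beta-2\hat q,&\text{otherwise.}
\end{cases}
\end{equation}
The first case applies in shared memory, if \(\beta\le1\), or if no node owns more than \(n/2\) unknowns.
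In that case~\eqref{eq:newcond} implies \(\delta>0\).

We call a symmetric matrix \(W\) \emph{admissible} if
\[
-W\preceq B\preceq W\quad\text{and}\quad h\bigl(mW+\tfrac12\bar A\bigr)\preceq I,
\]
and we define
\begin{equation}\label{eq:nu}
\frac1{\nu_W}:=\max_{v\ne0}\frac{v\trans(I+hmW)v}{v\trans\bar Av},\qquad
\frac1{\nu_\star}:=\max_{v\ne0}\frac{v\trans(I-hmB)v}{v\trans\bar Av},\qquad
\zeta:=\lambda+\beta\mu\tau .
\end{equation}
An admissible \(W\) is positive semidefinite, so \(\nu_W\le\lambda\).
We use \(\nu_\star\) only when \(\beta\mu\tau\le1/8\).
Testing with an eigenvector for \(\lambda\) and using \(B\preceq\bar A\) then gives \(0<\nu_\star\le2\lambda\).
The parameter \(\zeta\) is small when \(\lambda\) is small and \(\tau=O(n)\).

\begin{theorem}\label{thm:main}
Let \(A\) be symmetric positive definite, let Assumptions~\ref{as:1} and~\ref{as:2} hold, and suppose that \(\delta>0\).
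\begin{enumerate}
\item[(a)] For every \(j\ge0\),
\begin{equation}\label{eq:T}
\E_j\le\ee^{-j/T}\,\E_0,\qquad T:=\frac1\delta\left(\frac{(1+\hat q)^2}{\beta\mu}+4\tau\right).
\end{equation}
\item[(b)] There is an absolute constant \(C_0\ge100\) with the following property.
For every admissible \(W\), every \(\varepsilon\) with \(C_0\delta^{-2}\zeta^{\delta/8}\le\varepsilon<1\), and every \(j\ge0\),
\begin{equation}\label{eq:sharp}
\E_j\le\frac{C_0}{\varepsilon^2\delta}\exp\left(-2(1-\varepsilon)\frac{\beta\nu_W}{n}\,j\right)\E_0 .
\end{equation}
\end{enumerate}
\end{theorem}

Since \(h\norm{\bar A}\le\beta\) and \(q+\beta/2<1\), the matrix \(W=R\cdot I\) is always admissible.
Part~(b) thus gives, for every matrix, a rate of at least
\begin{equation}\label{eq:universal}
\frac{2(1-\varepsilon)\beta\mu}{1+\beta\rho(\tau-1)} .
\end{equation}
The next theorem supplies the lower bounds.

\begin{theorem}\label{thm:lower}
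Let Assumption~\ref{as:1} hold with the constant-delay schedule, in either memory model.
\begin{enumerate}
\item[(a)] For every symmetric positive definite \(A\) with \(\beta\mu\tau\le1/8\) and every partition, there is an initial vector such that
\[
\limsup_{j\to\infty}\E_j^{1/j}\ge\bigl(1-(1+8\beta\mu\tau)h\nu_\star\bigr)^2 .
\]
\item[(b)] If \(\beta s>\pi/2-2\arctan(\beta/2)\), then there is an instance with \(\rho\tau\le s\) and \(\beta\norm D\le n\) for which \(\limsup_{j\to\infty}\E_j^{1/j}>1\).
\end{enumerate}
\end{theorem}

We draw the consequences in Section~\ref{sub:disc} and give the proofs in Sections~\ref{sub:proof} and~\ref{sub:lower}.

\subsection{Discussion of Theorem~\ref{thm:main}}\label{sub:disc}
The worst-case rate of a given system is
\[
r_\star:=\inf\ \liminf_{j\to\infty}\Bigl(-\frac1j\log\E_j\Bigr),
\]
where the infimum runs over all initial vectors and all schedules with delay bound \(\tau\).

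\begin{corollary}\label{cor:exact}
Under the assumptions of Theorem~\ref{thm:main}, let \(\varepsilon:=C_0\delta^{-2}\zeta^{\delta/8}<1\).
Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] the memory is shared;
\item[(ii)] the memory is distributed, \(\bar A\) is weakly diagonally dominant, and \(\beta(1+2\rho\tau)\le2\);
\item[(iii)] \(2\beta\tau\lambda_{\max}(\bar A)\le n\).
\end{enumerate}
Then, with an absolute implied constant,
\[
r_\star=\frac{2\beta\nu_\star}{n}\bigl(1+O(\varepsilon)\bigr),
\]
and the constant-delay schedule attains this rate.
In case~(i), \(r_\star=2\beta\mu(1+O(\varepsilon))\).
\end{corollary}

\begin{proof}
In each case there is an admissible \(W\preceq\bar A+D=2\bar A-B\).
In case~(i) take \(W=\bar A\).
In case~(ii) take the diagonal matrix with entries \(\norm{BI_i}_1\).
Then \(\norm W=n\rho\), and \(W\pm B\) and \(D-W\) are diagonally dominant with nonnegative diagonals.
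In case~(iii) take \(W=\bar A+D\), for which \(W-B=2D\), \(W+B=2\bar A\), and \(\norm W\le2\lambda_{\max}(\bar A)\).

Since \(\delta<2\), we have \(\zeta\le\zeta^{\delta/8}\le4\varepsilon/C_0\le\varepsilon/8\).
By~\eqref{eq:nu}, \(1/\nu_W\le1/\nu_\star+2hm\), so \(\nu_W\ge\nu_\star/(1+4\zeta)\).
Now apply Theorems~\ref{thm:main}(b) and~\ref{thm:lower}(a).
In case~(i), \(1/\nu_\star=1/\lambda-hm\).
\end{proof}

\begin{remark}[Comparison with the bound of Carson and Ma]\label{rem:CM}
Under~\eqref{eq:CMcond}, Theorem~1 of~\cite{CM} gives, for each integer \(l_0\ge1\), the factor \(1-ac/\Delta\) per \(\tau+l_0\) iterations, where \(a=\beta\delta_{\rm CM}\) and
\[
c=\frac{\mu l_0}{\bigl(1+\beta\omega_\tau+\beta\sqrt{\mu l_0(\tau+l_0-1)}\bigr)^2},\qquad
\Delta=1+\bigl(a+\beta^2(\tau+\omega_\tau)\bigr)c+2\beta\sqrt{\tau c}.
\]
Write this factor as \(\exp(-(\tau+l_0)/T_{\rm CM})\).
We have
\[
-\log\Bigl(1-\frac{ac}{\Delta}\Bigr)\le\frac{ac}{\Delta-ac}\le\frac a{(c^{-1/2}+\beta\sqrt\tau)^2},
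\qquad c^{-1/2}\ge\frac{1+\beta\omega_\tau}{\sqrt{\mu l_0}}+\beta\sqrt\tau .
\]
Hence, for every \(l_0\),
\begin{equation}\label{eq:TCM}
T_{\rm CM}\ge\frac1a\left(\frac{1+\beta\omega_\tau}{\sqrt\mu}+2\beta\tau\right)^2
\ge\frac1{\delta_{\rm CM}}\left(\frac{(1+\beta\omega_\tau)^2}{\beta\mu}+\frac{4\tau}{\sqrt\mu}+4\beta\tau^2\right).
\end{equation}
Condition~\eqref{eq:CMcond} gives \(q<1\), so \(\beta q^2\le2\sqrt{\beta q}\) and \(\delta\ge\delta_{\rm CM}\).
Since \(\mu\le1\), Theorem~\ref{thm:main}(a) applies whenever their theorem does, and \(T<T_{\rm CM}\).
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sub:proof}
All estimates are uniform in the schedule, so we condition on it and treat it as deterministic.
We write \(A\) for \(\bar A\), and we often use \(h\norm A\le\beta\), \(\delta<2\), and \(2-\beta-2q\ge\delta\).
The proof has five steps.
\begin{enumerate}
\item Step~1 writes the iterates as orthogonal sums of responses of a deterministic recursion.
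\item Step~2 bounds the effect of stale information and proves part~(a).
\item Step~3 finds the decay rate of the deterministic recursion.
\item Step~4 shows that a coordinate impulse leaves little energy in the slow modes.
\item Step~5 combines these estimates and proves part~(b).
\end{enumerate}
The splitting of an update into drift and noise, and the proof of~\eqref{eq:size}, come from~\cite{CM}.
The use of impulse responses is standard for systems with multiplicative noise; see~\cite{BF}.

\paragraph{Step 1: Decomposing the iteration.}
Let \(\xi_k:=u_k-hg_k\).
Given \(d^{(0)},\dotsc,d^{(k-1)}\), this vector has mean zero and covariance
\begin{equation}\label{eq:cov}
h\beta\diag(g_kg_k\trans)-h^2g_kg_k\trans .
\end{equation}
In particular, for every deterministic \(Q\succeq0\),
\begin{equation}\label{eq:noise}
\E\norm{\xi_k}_Q^2\le h\beta\,\bigl(\max_iQ_{i,i}\bigr)\,\E\norm{g_k}^2 .
\end{equation}
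The \emph{mean recursion} with forcing \(\eta\) is
\begin{equation}\label{eq:mean}
x_{t+1}=x_t-hy_t,\qquad y_t=Ax_t+(Ky)_t+\eta_t,\qquad (Ky)_t:=hB\sum_{l\in M_t}y_l .
\end{equation}
Let \((\bar e_t,\bar g_t)\) be its solution with \(x_0=e_0\) and \(\eta=0\).

For fixed \(k\ge0\), the shifted sets \(\{l\ge0:k+1+l\in M_{k+1+t}\}\) again form a schedule satisfying Assumption~\ref{as:2}.
Let \(\chi_t=1\) if \(k\in M_{k+1+t}\) and \(\chi_t=0\) otherwise, so that \(\chi_t=0\) for \(t\ge m\).
The \emph{response to \(w\)} is the solution of~\eqref{eq:mean} for the shifted schedule with
\[
x_0=w,\qquad \eta_t=-\chi_tBw .
\]
When discussing a response, we write \(M_t\) for the shifted sets.
Define deterministic matrices by \(X_{jk}w=x_{j-k-1}\) and \(Y_{jk}w=y_{j-k-1}\).
Substituting \(u_k=hg_k+\xi_k\) into~\eqref{eq:model} and using linearity gives
\begin{equation}\label{eq:decomp}
e_j=\bar e_j-\sum_{k<j}X_{jk}\xi_k,\qquad g_j=\bar g_j-\sum_{k<j}Y_{jk}\xi_k .
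\end{equation}
The \(\xi_k\) are martingale differences.
Thus the expectation of any deterministic quadratic form in \((e,g)\) equals its value at \((\bar e,\bar g)\) plus the sum over \(k\) of its expected values at the responses to \(-\xi_k\).

\paragraph{Step 2: Bounding the correlation with the missing updates.}
For \(r\ge0\) and \(N\ge1\), let \(\Gamma:=h\sum_{j<N}\ee^{rj}\,\E\norm{g_j}^2\).

\begin{lemma}\label{lem:cross}
We have
\begin{align}
h\sum_{j<N}\ee^{rj}\,\E\norm{Bz_j}^2&\le\ee^{r\tau}\hat q^2\,\Gamma,\label{eq:size}\\
2h\sum_{j<N}\ee^{rj}\,\E[g_j\trans Bz_j]&\le\ee^{r\tau}(2-\beta-\delta)\,\Gamma.\label{eq:cross}
\end{align}
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality, orthogonality, and~\eqref{eq:noise} give
\[
\Bigl\|hB\sum_{k\in M_j}g_k\Bigr\|^2\le h^2R^2m\sum_{k\in M_j}\norm{g_k}^2,\qquad
\E\Bigl\|B\sum_{k\in M_j}\xi_k\Bigr\|^2\le h\beta R\sum_{k\in M_j}\E\norm{g_k}^2 .
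\]
Each \(k\) lies in at most \(m\) sets \(M_j\), and for these \(j-k\le m\).
The weighted sums of the two expected squares are therefore at most \(\ee^{r\tau}q^2\Gamma\) and \(\ee^{r\tau}\beta q\Gamma\).
The triangle inequality gives~\eqref{eq:size}.
By the Cauchy--Schwarz inequality, this also gives~\eqref{eq:cross} in the second case of~\eqref{eq:delta}.

Now let \(h\norm D\le1\), so that \(S:=I-hD\) satisfies \(0\preceq S\preceq I\).
Fix \(k<N\) and consider the response to a vector \(w\).
Put \(N'=N-k-1\) and \(\vartheta=\ee^{rm}\).
Let \(\pi_t=\ee^{rt}\) for \(t<N'\) and \(\pi_t=0\) otherwise.
We must bound \(h\sum_t\pi_ty_t\trans((Ky)_t+\eta_t)\).

For the first part, use \(y_t\trans By_l\le R(\norm{y_t}^2+\norm{y_l}^2)/2\), the bound \(|M_t|\le\min\{m,t\}\), and \(\pi_t\le\vartheta\pi_l\) for \(l\in M_t\).
This gives
\begin{equation}\label{eq:drift}
h\sum_t\pi_ty_t\trans(Ky)_t\le\vartheta h^2Rm\sum_t\pi_t\norm{y_t}^2-\mathcal D,\qquad
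\mathcal D:=\frac{\vartheta h^2R}2\sum_{t<m}(m-t)\pi_t\norm{y_t}^2 .
\end{equation}

For the second part, rewrite~\eqref{eq:mean} as
\[
y_t=Dx_t+B\hat x_t,\qquad \hat x_t:=(1-\chi_t)w-v_t,\qquad v_t:=h\sum_{l<t,\ l\notin M_t}y_l .
\]
Then \(x_t=S^tw-h\sum_{l<t}S^{t-1-l}B\hat x_l\).
Let \(c_t:=\pi_t\chi_t\in[0,\vartheta]\) and \(\Theta_l:=\sum_{t>l}c_t\,hDS^{t-1-l}\) for \(l\ge-1\).
Since \(hD=I-S\),
\begin{equation}\label{eq:Theta}
0\preceq\Theta_l\preceq\vartheta I,\qquad \Theta_l\preceq\vartheta hD\sum_{t>l}\chi_t .
\end{equation}
Exchanging the order of summation gives
\(h\sum_tc_ty_t=\Theta_{-1}w+h\sum_{l\ge0}(c_lI-\Theta_l)B\hat x_l\).
As \(c_l(1-\chi_l)=0\), it follows that
\begin{equation}\label{eq:three}
h\sum_t\pi_ty_t\trans\eta_t=-w\trans B\Theta_{-1}w+h\sum_{l\ge0}(1-\chi_l)\norm{Bw}_{\Theta_l}^2
+h\sum_{l\ge0}(Bw)\trans(c_lI-\Theta_l)Bv_l .
\end{equation}
There are at most \(m^2/4\) pairs \(l<t\) with \(\chi_l=0\) and \(\chi_t=1\).
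By~\eqref{eq:Theta}, the second term is thus at most \(\vartheta h^2m^2\norm{Bw}_D^2/4\).
In the third term only \(l<\min\{m,N'\}\) contributes, and \(\norm{c_lI-\Theta_l}\le\vartheta\).
Since \(\pi_t\ge1\) for \(t<N'\), this term is at most
\[
\vartheta h^2R\sum_{t<\min\{m,N'\}}(m-1-t)\norm{Bw}\norm{y_t}
\le\mathcal D+\frac{\vartheta h^2m^2}{4}R\norm{Bw}^2 .
\]
The quantity \(\mathcal D\) cancels when we add~\eqref{eq:drift}, and we obtain
\begin{equation}\label{eq:perresp}
\begin{split}
h\sum_t\pi_ty_t\trans\bigl((Ky)_t+\eta_t\bigr)&\le\vartheta h^2Rm\sum_t\pi_t\norm{y_t}^2\\
&\quad-w\trans B\Theta_{-1}w+\frac{\vartheta h^2m^2}4\bigl(\norm{Bw}_D^2+R\norm{Bw}^2\bigr).
\end{split}
\end{equation}

Take \(w=-\xi_k\).
The matrix \(B\Theta_{-1}\) has zero diagonal, because \(\Theta_{-1}\) vanishes in shared memory and is block diagonal in distributed memory.
By~\eqref{eq:cov},
\[
-\E[\xi_k\trans B\Theta_{-1}\xi_k]=h^2\E[g_k\trans B\Theta_{-1}g_k]\le\vartheta h^2R\,\E\norm{g_k}^2 .
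\]
By~\eqref{eq:noise} and the definition of \(R\), the second line of~\eqref{eq:perresp} therefore has expectation at most \(\vartheta(hR+\beta q^2/2)\,h\E\norm{g_k}^2\).
Multiply by \(\ee^{r(k+1)}\), sum over \(k<N\), and add the estimate~\eqref{eq:drift} for \(\bar g\) with horizon \(N\).
By Step~1, the left side of~\eqref{eq:cross} is at most
\(2\ee^{r\tau}(hRm+hR+\beta q^2/2)\Gamma=\ee^{r\tau}(2q+\beta q^2)\Gamma\).
\end{proof}

For every nonnegative sequence \(V_j\), summation by parts and \(1-\ee^{-r}\le r\) give
\begin{equation}\label{eq:abel}
\sum_{j<N}\ee^{rj}(V_{j+1}-V_j)\ge\ee^{-r}(\ee^{rN}V_N-V_0)-r\sum_{j<N}\ee^{rj}V_j .
\end{equation}
Expanding \(\norm{e_j-u_j}_A^2\), with \(A_{i,i}=1\) and \(Ae_j=g_j-Bz_j\), we find
\[
\E_{j+1}-\E_j=-h(2-\beta)\E\norm{g_j}^2+2h\,\E[g_j\trans Bz_j].
\]
If \(r\tau\le\delta/2\), then \((2-\delta)(\ee^{r\tau}-1)\le(2-\delta)r\tau/(1-r\tau)\le2r\tau\).
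For such \(r\), \eqref{eq:cross} and~\eqref{eq:abel} yield
\begin{equation}\label{eq:energy}
\ee^{-r}(\ee^{rN}\E_N-\E_0)+(\delta-2r\tau)\Gamma\le r\sum_{j<N}\ee^{rj}\E_j .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let \(r=1/T\) and \(\theta=4r\tau/\delta\in(0,1)\), so that \(r(1+\hat q)^2=(1-\theta)\delta\beta\mu\).
By~\eqref{eq:size},
\[
\beta\mu\sum_{j<N}\ee^{rj}\E_j\le h\sum_{j<N}\ee^{rj}\E\norm{Ae_j}^2\le\ee^{r\tau}(1+\hat q)^2\Gamma .
\]
Thus the right side of~\eqref{eq:energy} is at most \(\ee^{r\tau}(1-\theta)\delta\Gamma\).
Since \(r\tau\le\theta/2\), we have \(\ee^{r\tau}(1-\theta)\le(1-\theta)/(1-\theta/2)\le1-\theta/2\).
Also \(\delta-2r\tau=(1-\theta/2)\delta\).
Hence \(\ee^{rN}\E_N\le\E_0\).
\end{proof}

\paragraph{Step 3: Finding the rate of the mean recursion.}
Let \(P:=I-hA/2\succeq(1-\beta/2)I\).
For a solution of~\eqref{eq:mean}, put \(V_t:=\norm{x_t}_A^2\).
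Then
\begin{equation}\label{eq:V}
V_{t+1}-V_t=-2hy_t\trans f_t,\qquad f_t:=\tfrac12A(x_t+x_{t+1})=Py_t-(Ky)_t-\eta_t .
\end{equation}
We need an operator form of the scalar inequality \(\operatorname{Re}(1-z)^{-1}\ge(1+u)^{-1}\) for \(|z|\le u<1\).

\begin{lemma}\label{lem:disk}
On a finite-dimensional real inner product space, let \(P\succ0\) and \(0\preceq U\preceq P\) be self-adjoint.
Let \(K_0=U^{1/2}LU^{1/2}\) with \(\norm L\le1\).
Then \(F=(P-K_0)y\) satisfies \(\ip yF\ge\ip F{(P+U)^{-1}F}\).
\end{lemma}

\begin{proof}
Let \(a=U^{1/2}y\) and \(w=U^{1/2}(a+La)\), so that \(F=(P+U)y-w\).
Since \(P+U\succeq2U\), we have \(U^{1/2}(P+U)^{-1}U^{1/2}\preceq I/2\).
The difference between the two sides of the claim is
\[
\ip yw-\ip w{(P+U)^{-1}w}\ge\ip a{a+La}-\tfrac12\norm{a+La}^2=\tfrac12\bigl(\norm a^2-\norm{La}^2\bigr)\ge0.\qedhere
\]
\end{proof}

For the rest of this subsection, fix an admissible \(W\) and \(0<\varepsilon<1\), and write \(\nu=\nu_W\).
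We set
\begin{equation}\label{eq:small}
r:=2(1-\varepsilon)h\nu\quad\text{and assume}\quad\sigma:=\sqrt{h\nu\tau/\delta}\le\varepsilon/30 .
\end{equation}
In particular, \(r\tau\le2\delta\sigma^2\le\delta/4\).

\begin{lemma}\label{lem:exp}
Consider~\eqref{eq:mean} with \(\eta_t=0\) for \(t\ge m\), and let \(Z:=V_0+h\sum_t\norm{\eta_t}^2\).
Then
\[
r\sum_{t\ge0}\ee^{rt}V_t\le\frac{CZ}{\varepsilon^2\delta}.
\]
\end{lemma}

\begin{proof}
On sequences of length \(N\), use the inner product \(\ip y{y'}=h\sum_{t<N}\ee^{rt}y_t\trans y'_t\), with norm \(\nn\cdot\).
Matrices act on sequences term by term.
Let \(U=hmW\) and \(\nn F_*^2=\ip F{(I+U)^{-1}F}\).

As in Lemma~\ref{lem:cross}, the map \(y\mapsto(\sum_{l\in M_t}y_l)_t\) has norm at most \(m\ee^{r\tau/2}\).
It commutes with every matrix.
Also, \(-W\preceq B\preceq W\) implies \(B=W^{1/2}L_0W^{1/2}\) with \(\norm{L_0}\le1\).
Hence \(K_0:=\ee^{-r\tau/2}K\) has the form required in Lemma~\ref{lem:disk}, and its norm is at most \(q\).
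Admissibility gives \(U\preceq P\), and \(P\preceq I\).
With \(F=(P-K_0)y\) and \(G=\ip yF\), we obtain
\[
G\ge\nn F_*^2,\qquad G\ge(1-\beta/2-q)\nn y^2\ge\tfrac\delta2\nn y^2 .
\]
Moreover \(F-f=\eta+(K-K_0)y\), so that \(\nn{F-f}\le\sqrt{2Z}+r\tau\nn y\).
Consequently
\begin{equation}\label{eq:yf}
\ip yf\ge(1-4\sigma^2)G-2\sqrt{GZ/\delta}.
\end{equation}

Let \(H=h\nu\sum_{t<N}\ee^{rt}V_t\).
The definition of \(\nu\) gives \(A(I+U)^{-1}A\succeq\nu A\).
We also have \(x_t=\frac12(x_t+x_{t+1})+\frac h2y_t\) and \(h\norm A\le2\).
By the triangle inequality,
\begin{equation}\label{eq:H}
\sqrt H\le\nn f_*+\sqrt{h\nu}\,\nn y\le\sqrt G+\sqrt{2Z}+3\sqrt{h\nu\tau}\,\nn y\le(1+5\sigma)\sqrt G+\sqrt{2Z}.
\end{equation}
On the other hand, \eqref{eq:abel} and~\eqref{eq:V} give \(\ip yf\le Z/2+(1-\varepsilon)H\).
Insert~\eqref{eq:yf} and~\eqref{eq:H}, and note that \(1-4\sigma^2-(1-\varepsilon)(1+5\sigma)^2\ge\varepsilon/2\).
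We get \(\varepsilon G\le C\sqrt{GZ/\delta}+CZ\), and so \(G\le CZ/(\varepsilon^2\delta)\).
By~\eqref{eq:H}, a bound of the same form holds for \(H\).
Now use \(r\le2h\nu\) and let \(N\to\infty\).
\end{proof}

\paragraph{Step 4: Dissipating a coordinate impulse.}
A slow eigenvector with unit \(A\)-norm has \(2\)-norm \(\lambda^{-1/2}\), whereas both norms of \(I_i\) equal one.
We exploit this by estimating the two norms together, with polynomial weights in time.

\begin{lemma}\label{lem:imp}
For all \(k\) and \(i\), the response to \(I_i\) satisfies
\[
r\sum_{t\ge0}\ee^{rt}V_t\le\frac{C\zeta^{\delta/4}}{\varepsilon^2\delta^3}.
\]
\end{lemma}

\begin{proof}
Let \(\alpha=\delta/4<1/2\) and \(t_0=8\tau/\delta+1/h\).
For \(t\ge-1\), put \(\varphi_t=(1+t/t_0)^\alpha\) and \(\psi_t=\varphi_t/(t_0+t)\).
By concavity of \(\varphi\) and convexity of \(\psi\), for \(t\ge0\),
\[
\varphi_{t+1}-\varphi_t\le\alpha\psi_t,\qquad \psi_{t-1}-\psi_t\ge\frac{\psi_t}{2(t_0+t)} .
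\]
Also \(\psi_{-1}\le h\).
In this proof we use the norm \(\nn y^2=h\sum_{t<N}\varphi_{t+1}\norm{y_t}^2\).
The weights grow by a factor of at most \(1+\delta/8\) over \(\tau\) steps.
Hence \(K\) has norm at most \(q+\delta/16\le1\), and \(\nn\eta^2\le2hmR\le2\).
Multiplying~\eqref{eq:V} by \(\varphi_{t+1}\) and summing gives
\begin{equation}\label{eq:polyA}
\varphi_NV_N+\tfrac78\delta\nn y^2\le1+2\sqrt2\,\nn y+\alpha\sum_{t<N}\psi_tV_t .
\end{equation}

To bound the last sum, let \(\tilde\eta=Ky+\eta\).
Expanding \(\norm{x_{t+1}}^2\), we find
\begin{align*}
2hV_t&=\norm{x_t}^2-\norm{x_{t+1}}^2-2hx_t\trans\tilde\eta_t+h^2\norm{y_t}^2\\
&\le\norm{x_t}^2-\norm{x_{t+1}}^2+\frac{\norm{x_t}^2}{2(t_0+t)}+2(t_0+t)h^2\norm{\tilde\eta_t}^2+h^2\norm{y_t}^2 .
\end{align*}
After multiplication by \(\psi_t\), the first three terms are at most \(\psi_{t-1}\norm{x_t}^2-\psi_t\norm{x_{t+1}}^2\), which telescopes.
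Since \(\norm{x_0}=1\),
\[
\sum_{t<N}\psi_tV_t\le\tfrac12+\nn{\tilde\eta}^2+\tfrac12\nn y^2\le\tfrac92+\tfrac52\nn y^2 .
\]
Then~\eqref{eq:polyA} gives \(\varphi_NV_N+\frac\delta4\nn y^2\le4+2\sqrt2\,\nn y\).
Therefore, for every \(N\),
\begin{equation}\label{eq:poly}
\varphi_NV_N\le C/\delta,\qquad h\sum_{t<N}\varphi_{t+1}\norm{y_t}^2\le C/\delta^2 .
\end{equation}

Let \(J=\lceil1/r\rceil\).
Since \(\varphi_t\ge((t+1)/t_0)^\alpha\), the first bound in~\eqref{eq:poly} gives
\[
r\sum_{t<J}\ee^{rt}V_t\le C\delta^{-1}(rt_0)^\alpha .
\]
From time \(J\) on, the response solves a mean recursion with initial vector \(x_J\) and forcing \(hB\sum_{l\in M_t,\,l<J}y_l\).
This forcing vanishes for \(t\ge J+m\).
As \(J-m\ge1/(2r)\), the bounds~\eqref{eq:poly} show that the restarted recursion has
\[
Z\le V_J+q^2h\sum_{J-m\le l<J}\norm{y_l}^2\le C\delta^{-2}(rt_0)^\alpha .
\]
Lemma~\ref{lem:exp} and \(\ee^{rJ}\le\ee^2\) now give \(r\sum_{t\ge J}\ee^{rt}V_t\le C\varepsilon^{-2}\delta^{-3}(rt_0)^\alpha\).
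Finally, \(rt_0\le16\zeta/\delta\), and \((16/\delta)^{\delta/4}\) is bounded for \(0<\delta<2\).
\end{proof}

\paragraph{Step 5: Combining the estimates.}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The hypothesis gives \(\zeta<1\) and
\[
h\nu\tau\le\zeta\le\zeta^{\delta/4}\le\varepsilon^2\delta^4/C_0^2 ,
\]
so~\eqref{eq:small} holds.
Use the decomposition~\eqref{eq:decomp} of \(e_j\).
Apply Lemma~\ref{lem:exp} to \(\bar e\).
For each \(k\), apply~\eqref{eq:noise} with \(Q=r\sum_{k<j<N}\ee^{rj}X_{jk}\trans AX_{jk}\).
By Lemma~\ref{lem:imp}, the diagonal entries of \(Q\) are at most \(C\ee^{rk}\zeta^{\delta/4}/(\varepsilon^2\delta^3)\).
Thus
\[
r\sum_{j<N}\ee^{rj}\E_j\le\frac{C\,\E_0}{\varepsilon^2\delta}+\frac{C\zeta^{\delta/4}}{\varepsilon^2\delta^3}\,\Gamma
\le\frac{C\,\E_0}{\varepsilon^2\delta}+\frac{C\delta}{C_0^2}\,\Gamma ,
\]
where \(C\) does not depend on \(C_0\).
For large \(C_0\), the last term is at most \(\delta\Gamma/2\le(\delta-2r\tau)\Gamma\).
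Then~\eqref{eq:energy} gives \(\ee^{rN}\E_N\le C\E_0/(\varepsilon^2\delta)\), which proves~\eqref{eq:sharp} after enlarging \(C_0\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sub:lower}
We again write \(A\) for \(\bar A\).
For the constant-delay schedule, \(g_j=De_j+Be_{\max\{0,j-m\}}\).
Step~1 did not use \(\delta>0\), so it still applies.

\begin{proof}[Proof of part (a)]
For \(0<z\le1\), define
\[
\sigma(z)=\sum_{l=1}^mz^{-l},\qquad
Q(z)=(z-1)I+hD+hz^{-m}B=hA-(1-z)\bigl(I-h\sigma(z)B\bigr).
\]
Let \(s=8\beta\mu\tau\le1\) and \(z_0=1-(1+s)h\nu_\star\).
Since \(\nu_\star\le2\lambda\), we have \(z_0\ge1-1/(2\tau)\), and hence \(m\le\sigma(z_0)\le2m\).
Let \(v\) be a unit maximizer in the definition of \(\nu_\star\), and put \(a=v\trans Bv\).
Then \(v\trans Av=\nu_\star(1-hma)\) and
\[
v\trans Q(z_0)v=h\nu_\star\bigl[(1-hma)-(1+s)(1-h\sigma(z_0)a)\bigr].
\]
This is nonpositive if \(a\le0\).
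If \(a>0\), then \(a\le v\trans Av\le\nu_\star\), so \(h\sigma(z_0)a\le s/2\).
The expression is again nonpositive, because \((1+s)(1-s/2)\ge1\).
As \(Q(1)\succ0\), there are \(z\in[z_0,1)\) and \(w\ne0\) with \(Q(z)w=0\).

Take \(e_0=w\), and suppose that \(X=\sum_jz^{-j}\bar e_j\) converges.
Summing the recursion \(\bar e_{j+1}=\bar e_j-hD\bar e_j-hB\bar e_{\max\{0,j-m\}}\) with weights \(z^{-j}\) gives \(Q(z)X=z(I-h\sigma(z)B)w\).
Multiplying by \(w\trans\), we obtain
\[
0=z\,w\trans(I-h\sigma(z)B)w=\frac{zh}{1-z}\,w\trans Aw>0,
\]
a contradiction.
Thus \(\limsup_j\norm{\bar e_j}^{1/j}\ge z_0\), and the claim follows from \(\E_j\ge\norm{\bar e_j}_A^2\).
\end{proof}

\begin{proof}[Proof of part (b)]
Decreasing \(s\) if necessary, we may assume \(\beta s<\pi/2\).
The hypothesis then reads \(\beta>2\cos(\beta s)/(1+\sin(\beta s))\).
For a large integer \(n_0\), let \(h_0=\beta/n_0\) and \(\tau=\lfloor sn_0\rfloor\).
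Define \(\gamma_{t+1}=\gamma_t-h_0\gamma_{t-m}\) for \(t\ge0\), with \(\gamma_0=1\) and \(\gamma_t=0\) for \(t<0\).
We claim that
\begin{equation}\label{eq:mass}
h_0(\beta-h_0)\sum_t\gamma_t^2>1
\end{equation}
for large \(n_0\).
The computation is a discrete version of the variance formula for the delayed Langevin equation~\cite{KM}.

We may assume that the sum is finite.
Let \(c_t=\sum_l\gamma_l\gamma_{l+t}=c_{-t}\).
The recursion gives \(c_{t+1}-c_t=-h_0c_{m-t}\) for \(t\ge0\).
Squaring the recursion and summing gives \(2h_0c_m-h_0^2c_0=1\).
So~\eqref{eq:mass} is equivalent to \(\beta>2c_m/c_0\).
For \(1\le t\le m\), we have \(c_{t+1}-2c_t+c_{t-1}=-h_0^2c_t\).
With \(\theta=2\arcsin(h_0/2)\), this implies \(c_m\sin\theta=c_1\sin m\theta-c_0\sin((m-1)\theta)\).
Inserting \(c_1=c_0-h_0c_m\), we get
\[
\frac{c_m}{c_0}=\frac{\cos((m-\frac12)\theta)}{\cos(\theta/2)+\sin m\theta}\longrightarrow\frac{\cos(\beta s)}{1+\sin(\beta s)}
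\qquad(n_0\to\infty).
\]
This proves~\eqref{eq:mass}, and we fix such an \(n_0\).

Take any \(e_0\ne0\) and let \(a_j=\E\norm{g_j}^2\), so that \(a_0>0\).
It suffices to find an instance with
\begin{equation}\label{eq:renew}
a_j\ge\sum_{k<j}\kappa_{j-k-1}a_k,\qquad \kappa_t\ge0,\qquad \sum_t\kappa_t>1 .
\end{equation}
Indeed, choose \(z>1\) with \(\sum_t\kappa_tz^{-t-1}\ge1\).
Then \(\Sigma=\sum_jz^{-j}a_j\) satisfies \(\Sigma\ge a_0+\Sigma\), so it is infinite.
The formula for \(g_j\) then gives \(\limsup_j\E_j^{1/j}\ge z\).

In shared memory, take \(n=n_0\) and \(A=I\), so that \(\rho\tau\le s\).
Then \(Y_{jk}=\gamma_{j-k-1-m}I\).
By~\eqref{eq:cov}, \eqref{eq:decomp}, and~\eqref{eq:mass}, the conditions~\eqref{eq:renew} hold with \(\kappa_t=h_0(\beta-h_0)\gamma_{t-m}^2\).

In distributed memory, take \(n=pn_0\).
Let \(A\) be the direct sum of \(n_0\) copies of the \(p\)-by-\(p\) matrix \((1-1/p)\mathbf 1\mathbf 1\trans+I/p\), where \(\mathbf 1\) is the vector of ones.
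Each of the \(p\) nodes owns one index from every copy.
Then \(D=I\), \(h=h_0/p\), and \(\rho\le1/n_0\).
Let \(\Pi\) be the orthogonal projector onto the vectors that are constant on each copy.
On its range, \(B\) acts as the scalar \((p-1)^2/p\).

A response satisfies \(y_t=x_t+Bx_{t-m}\), with \(x_t=0\) for \(t<0\).
Hence \(Y_{jk}\) commutes with \(\Pi\) and acts on its range as a scalar \(\tilde\gamma_{j-k-1}\).
For each fixed \(t\), the recursion shows that \(\tilde\gamma_t/p\to\gamma_{t-m}\) as \(p\to\infty\).
Since \(\Pi_{i,i}=1/p\), formula~\eqref{eq:cov} gives \(\E\norm{\Pi\xi_k}^2\ge h_0(\beta-h_0)a_k/p^2\).
The first inequality in~\eqref{eq:renew} thus holds with \(\kappa_t=h_0(\beta-h_0)(\tilde\gamma_t/p)^2\).
By~\eqref{eq:mass} and Fatou's lemma, \(\sum_t\kappa_t>1\) for large \(p\).
\end{proof}

\section{Discussion}\label{sec:disc}
In this section we assume \(\beta\norm D\le n\).
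Statements about the leading-order rate refer to \(\zeta\to0\) with \(\delta\) bounded away from zero.

\subsection{Influence of \(\rho\)}
In the cases of Corollary~\ref{cor:exact}, the worst schedule is slower than synchronous RGS with the same \(\beta\) by the factor \(\lambda/\nu_\star\), to leading order.
For an example, let \(\bar A=I-(1-\lambda)G/d\), where \(G\) is the adjacency matrix of a fixed connected \(d\)-regular graph.
As \(\lambda\to0\), we have \(\lambda\bar A^{-1}\to\mathbf 1\mathbf 1\trans/n\).
In distributed memory this gives
\[
\frac{\lambda}{\nu_\star}\longrightarrow1+\frac{\beta(\tau-1)}{n}\,\phi ,
\]
where \(\phi\) is the fraction of edges cut by the partition.
In contrast, \(n\rho\) tends to the largest fraction of cut edges at a single vertex.
For this family, the rate therefore depends on the total edge cut, while the stability condition~\eqref{eq:newcond} depends on the worst vertex.
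If all vertices have the same number of cut edges, then the two fractions agree.
This shows that~\eqref{eq:universal} cannot be improved to leading order.

\subsection{Influence of \(\tau\)}
For fixed \(\beta\) and \(q\), the delay enters~\eqref{eq:T} through an additive term of order \(\tau\).
The bound~\eqref{eq:TCM} contains \(\tau/\sqrt\mu\) and \(\beta\tau^2\) instead.
For instance, let \(\lambda=\Theta(1)\), \(\rho=O(1/n)\), and \(\tau=\Theta(n)\).
A suitable constant \(\beta\) gives \(T=O(n)\), while \(T_{\rm CM}=\Omega(n^{3/2})\) for every \(\beta\) and \(l_0\).

The gain in the constant is also considerable.
For \(\beta=1\) and \(\rho\tau=0.1\), the rate guaranteed in~\cite{CM} is below \(0.084\mu\), whereas~\eqref{eq:universal} is at least \(1.81(1-\varepsilon)\mu\).

\subsection{Influence of \(\beta\)}
The table lists the bounds on \(\rho\tau\) given by the two sufficient conditions, together with the value above which Theorem~\ref{thm:lower}(b) gives a divergent instance.
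The last two columns show leading terms.
\begin{center}
\begin{tabular}{lccc}
\hline
&\(\beta=1\)&\(\beta\to2\)&\(\beta\to0\)\\
\hline
Condition~\eqref{eq:CMcond} of~\cite{CM}&\(0.134\)&\((2-\beta)^2/16\)&\(1/\beta\)\\
Condition~\eqref{eq:newcond}&\(0.414\)&\((2-\beta)/4\)&\(1/\beta\)\\
Divergence possible above&\(0.644\)&\((2-\beta)/4\)&\(\pi/(2\beta)\)\\
\hline
\end{tabular}
\end{center}
In particular, the threshold on \(\beta\) for convergence on all instances with \(\rho\tau\le s\) is \(2-4s+O(s^2)\) as \(s\to0\).
Condition~\eqref{eq:CMcond} reaches only \(2-4\sqrt s+O(s)\).
The additional range is useful, because the leading term of~\eqref{eq:universal} increases with \(\beta\).
For small \(\rho\tau\) and sufficiently ill-conditioned systems, the best guarantee is thus obtained by over-relaxation, whereas the choice suggested in~\cite{CM} is \(\beta=1/(1+2\omega_\tau)\le1\).

\section{Conclusions}
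We have improved the convergence theorem of Carson and Ma in both its stability condition and its rate, within their model.
The new stability condition is optimal to first order in \(\rho\tau\).
For ill-conditioned systems, the worst-case slowdown is asymptotically \(1\) in shared memory and at most \(1+\beta\rho(\tau-1)\) in distributed memory, and the latter value is attained.
In the cases of Corollary~\ref{cor:exact}, one generalized eigenvalue gives the leading-order rate of each individual system, and constant delay is the slowest schedule to that order.

Some questions remain open.
The exact stability threshold is not known when \(\rho\tau\) is not small, and outside the cases of Corollary~\ref{cor:exact} our upper and lower bounds for an individual matrix need not meet.
The error term in Theorem~\ref{thm:main}(b) has not been optimized, so part~(a) is the bound to use for moderately conditioned problems.
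As in~\cite{CM}, schedules that depend on the sampled directions are not covered.

\end{document}
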